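# The Size of Lifting Sets for Flow Covers with Few Compatible Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Shebalov and Klabjan lift flow cover inequalities for a single constraint with variable upper bounds, and they single out covers with compatible orders as a tractable case. We consider covers with $n$ elements that split into $k$ classes, each with compatible orders. We count the extreme coefficient pairs that exact lifting offers for one additional variable pair with a zero constant bound. There are at most $2n+3$ of them for $k=1$, and $O(n^{\lceil k/2\rceil+1})$ for every fixed $k$. Our main result is that the exponent must grow almost linearly. For every sufficiently large $k$, and all $n$ large in terms of $k$, we construct a cover whose binary variables have at most $k$ distinct coefficients and for which lifting one pair gives $n^{\Omega(k\log\log k/\log k)}$ facets. The lifting function of this cover is superadditive for nonnegative arguments.

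## 1 Introduction

Fixed charges and setup times are modeled by variable upper bound constraints, and lifted flow cover inequalities are standard cutting planes for such models. When a pair $(x_0,y_0)$ with $0\le x_0\le v_0y_0$ is lifted, there is usually a choice among several undominated coefficient pairs. The extreme choices form the *lifting set*. A lifting theorem in closed form lists this set, so the size of the set limits what such a theorem can achieve.

We work with the convex hull $P$ of the solutions to

$$
\begin{aligned}
&\sum_{i\in N}(x_i+b_iy_i)\le d\\
&0\le x_i\le u_i+v_iy_i && i\in N_2^+\\
&0\le x_i\le u_i-v_iy_i && i\in N_2^-\\
&y\text{ binary}.
\end{aligned}\tag{1}
$$

Here $N_2^+,N_2^-$ partition $N$, all data are nonnegative rationals, and $u_i\ge v_i$ on $N_2^-$. This is the set of Shebalov and Klabjan (2006) when no continuous variable enters the constraint with a negative sign.

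Flow cover inequalities for $b=u=0$ are due to Padberg et al. (1985). Gu et al. (1999) lift them by using superadditivity, and their lifting sets have linear size. Nonzero coefficients $b_i$ are treated by Goemans (1989) and Miller et al. (2003). Shebalov and Klabjan (2006) allow all the features of (1) and show that the lifting function is NP-hard to evaluate. They replace it by superadditive lower bounds. These give linearly many coefficient pairs for a general cover, and at most three for a cover with *compatible orders*, in which the numbers $b_i$ and $b_i\pm v_i$ can be sorted simultaneously.

We ask how far such explicit descriptions can be extended toward exact lifting. The natural next cases are covers that split into $k$ classes with compatible orders. They include all covers with $k$ distinct setup times. We prove that the largest lifting set for such covers with $n$ elements has size between

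$$
n^{\Omega(k\log\log k/\log k)}\qquad\text{and}\qquad 6(n+1)^{\lceil k/2\rceil+1}.
$$

The lower bound holds for large fixed $k$ and $n\to\infty$. It needs only $u=0$ and $N_2^-=\emptyset$. Each of its pairs defines a facet, and the lifting function is superadditive on $[0,d]$. Thus a bounded number of setup times, even with sequence independence, does not keep the lifting set below any one polynomial. We know of no earlier superlinear lower bound for a fixed number of classes. For pure knapsack sets with few distinct weights, the separation of lifted covers is studied by Hojny and Roy (2024).

Our lower bound is related to large planar projections of polytopes. Carstensen (1983) gives parametric 0-1 programs whose number of breakpoints is exponential in the square root of the number of variables. Kortenkamp et al. (1997) obtain 0/1 polytopes with exponentially large projections, and we share with this literature the idea of placing points near a parabola. In those results the dimension grows. In fixed dimension, Amenta and Ziegler (1999) determine the order of the largest projection of a polytope with a given number of facets. Our setting is more restrictive. The dimension is fixed, the objective is separable, and all coordinates must be small integers, because each unit of a coordinate costs a cover element. We use multiplication by interpolation, due to Toom (1963), and a grouping of digit products in the spirit of Fischer and Stockmeyer (1974). The upper bound uses a variant of the bound of Bernholt et al. (2009) for constrained Minkowski sums.

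Section 2 gives the lifting function and the upper bound. Section 3 states the lower bound and reduces it to a statement about separable convex functions. Section 4 proves that statement.

## 2 Lifting sets

### 2.1 Flow cover inequality and lifting function

For $C\subseteq N$ let $C_w=C\cap N_2^+$, $C_b=\{i\in C\cap N_2^-:b_i\ge v_i\}$ and $C_v=C\setminus(C_w\cup C_b)$. We use the following notation.

| | $i\in C_w$ | $i\in C_b$ | $i\in C_v$ |
|---|---|---|---|
| $w_i$ | $b_i+v_i$ | $b_i-v_i$ | $v_i-b_i$ |
| $\hat b_i$ | $b_i$ | $b_i$ | $-b_i$ |
| $\bar y_i$ | $1-y_i$ | $1-y_i$ | $y_i$ |

We call $\sum_{i\in C}(x_i+b_iy_i)$ the *load*. The largest load permitted by the bounds occurs at $\bar y=0$, and we write it as $d+\lambda$. The set $C$ is a *cover* if $\lambda>0$. Let $e_i=(w_i-\lambda)^+$, $C^+=\{i\in C:e_i>0\}$ and $p=|C^+|$. The flow cover inequality of Shebalov and Klabjan (2006) is

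$$
\sum_{i\in C}(x_i+b_iy_i)+\sum_{i\in C}e_i\bar y_i\le d. \tag{2}
$$

For $z\le d$, the *lifting function* $f(z)$ is the least slack of (2) among points with binary $y$ that satisfy the bounds and have load at most $d-z$. It is nondecreasing. We write $w(T)=\sum_{i\in T}w_i$, and similarly for other vectors. For $T\subseteq C$ let

$$
l(T)=w(T)-\lambda,\qquad r(T)=d-b(C_w\cup C_b)+\hat b(T),\qquad \mu(T)=l(T)-e(T).
$$

Since $\mu(T)=\sum_{i\in T}\min(w_i,\lambda)-\lambda$, it depends on $T\cap C^+$ only through its cardinality.

**Proposition 1.** We have $l(T)\le r(T)$ for all $T$, and

$$
f(z)=\min\big\{\max(z-e(T),\,\mu(T)) : T\subseteq C,\ r(T)\ge z\big\}. \tag{3}
$$

*Proof.* Fix $T=\{i:\bar y_i=1\}$. The bounds allow exactly the loads in the nonempty interval $[d-r(T),d-l(T)]$. One of these is at most $d-z$ if and only if $r(T)\ge z$. The least slack is then $\max(z,l(T))-e(T)$. $\square$

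For every $T$, either $e(T)=0$ or $\mu(T)\ge0$. Hence $f(0)\ge0$, which is the validity of (2) for the variables in $C$.

From now on $N=C\cup\{0\}$, where $0\in N_2^+$, $u_0=0$, $v_0>0$ and $b_0+v_0\le d$. Let $I=[b_0,b_0+v_0]$. The lifted inequality

$$
\sum_{i\in C}(x_i+b_iy_i)+\sum_{i\in C}e_i\bar y_i+\alpha x_0+\beta y_0\le d \tag{4}
$$

is valid for $P$ if and only if $\alpha(z-b_0)+\beta\le f(z)$ on $I$. The *lifting set* $J$ consists of the valid pairs $(\alpha,\beta)$ for which equality holds at two or more points of $I$.

By (3), $f$ is piecewise linear and lower semicontinuous. Its convex envelope on $I$ is therefore piecewise linear and agrees with $f$ at its breakpoints and at the ends of $I$. The pairs in $J$ correspond one-to-one to the linear pieces of this envelope.

**Definition 1.** A *class* is a subset of $C^+$ that can be ordered so that both $w_i$ and $\hat b_i$ are nonincreasing. The *width* of $C$ is the least number of classes that partition $C^+$.

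When $C_v\cap C^+=\emptyset$, the width is at most one exactly when $C$ has compatible orders. In this case the width is also at most the number of distinct values $b_i$, $i\in C$.

**Example.** Let $C=C_w=\{1,2,3,4\}$, $u=0$, $(b_1,\dots,b_4)=(10,9,8,10)$, $(v_1,\dots,v_4)=(1,3,6,37)$ and $d=74$. Then $\lambda=10$, the width is three, and (2) reads

$$
x_1+x_2+x_3+x_4+9y_1+7y_2+4y_3-27y_4\le30.
$$

Let $b_0=64$ and $v_0=2$. We have $f(64)=21$, $f(z)=z-42$ on $(64,65]$, and $f(z)=z-40$ on $(65,66]$. Thus $J=\{(2,21),(3,20)\}$. $\square$

### 2.2 An upper bound

**Lemma 1.** Let $\varphi$ be concave and piecewise linear on $I$, and let $Q_1,Q_2\subset\mathbb R^2$ be finite. Suppose that every point of $Q_1+Q_2$ with first coordinate in $I$ lies on or below the graph of $\varphi$. Then at most $2(|Q_1|+|Q_2|)$ breakpoints of the graph belong to $Q_1+Q_2$.

*Proof.* Fix a representation $q_1+q_2$ of each such breakpoint, and consider those over the left half of $I$. Suppose that $q_1+q_2$, $q_1+q_2'$ and $q_1'+q_2$ are among them, with first coordinates $z$, $z'>z$ and $z''>z$. The point $q_1'+q_2'$ has first coordinate $z'+z''-z\in I$, so

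$$
\varphi(z)+\varphi(z'+z''-z)\ge\varphi(z')+\varphi(z'').
$$

By concavity, $\varphi$ is then affine on $[z,z'+z''-z]$. This is impossible, since the breakpoint $z'$ is interior to that interval.

Hence each breakpoint over the left half is the rightmost one there that uses its $q_1$, or the rightmost one that uses its $q_2$. There are at most $|Q_1|+|Q_2|$ of them. The right half is symmetric. $\square$

**Theorem 1.** If $C$ has width at most $k$, then $|J|\le6(p+1)^{\lceil k/2\rceil+1}$. If $k=1$, then $|J|\le2p+3$.

*Proof.* Let $\varphi$ be the concave envelope on $I$ of

$$
z-f(z)=\max\{e(T)-(l(T)-z)^+ : r(T)\ge z\}.
$$

For every $T$ we have

$$
\varphi(z)\ge e(T)\qquad\text{for } z\in I\cap[l(T),r(T)]. \tag{5}
$$

For each interior breakpoint $z$ of $\varphi$, choose an optimal $T$ in (3) with $e(T)$ as large as possible. We may assume that $T$ meets every class in an initial segment. Indeed, exchanging an element for an earlier one of its class preserves $\mu$ and does not decrease $e$ or $r$. We call $|T\cap C^+|$ the *type* of $z$.

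The function $\zeta\mapsto e(T)-(l(T)-\zeta)^+$, defined for $\zeta\le r(T)$, touches $\varphi$ from below at $z$. It cannot be affine on a neighborhood of $z$. Thus $z\in\{l(T),r(T)\}$ and $\varphi(z)=e(T)$.

Call $z$ *rising* if the slope of $\varphi$ to its left is positive, and *falling* if the slope to its right is negative. Every breakpoint is rising or falling. By (5), $z=l(T)$ in the first case and $z=r(T)$ in the second.

Let $z<z'$ be breakpoints of the same type, with sets $T,T'$. Define

$$
T_1=(T\cap C^+)\cup(T'\setminus C^+),\qquad T_2=(T'\cap C^+)\cup(T\setminus C^+).
$$

1. Suppose that both are rising. Then $e(T)<e(T')$ and $\mu(T)=f(z)\le f(z')=\mu(T')$. Hence $l(T_2)=\mu(T)+e(T')$ lies in $(z,z']$. By (5), $\varphi(l(T_2))\ge\varphi(z')$, which forces $l(T_2)=z'$ and $f(z)=f(z')$. The convex envelope of $f$ then has negative slope to the left of its breakpoint $z$. This gives $f(b_0)>f(z)$, a contradiction. So each type has at most one rising breakpoint.

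2. Suppose that both are falling. Then $e(T)>e(T')$ and $r(T_1)+r(T_2)=z+z'$.
   - If $r(T_1)\ge z'$, then $T_1$ is optimal at $z'$ and $e(T_1)>e(T')$, contrary to the choice of $T'$.
   - If $z<r(T_1)<z'$, then (5) gives $\varphi(r(T_1))\ge\varphi(z)$, although $z$ is falling.
   - If $r(T_1)<z$, then $r(T_2)>z'$ and $l(T_2)<l(T)\le z$. Now (5) gives $\varphi\ge\varphi(z')$ just to the right of $z'$, although $z'$ is falling.

   Therefore $r(T_1)=z$, that is, $\hat b(T\setminus C^+)=\hat b(T'\setminus C^+)$.

It follows that the falling breakpoints of one type are among the points $(r(T^+\cup T_0),e(T^+))$, where $T_0\subseteq C\setminus C^+$ is fixed and $T^+$ ranges over unions of initial segments. Dividing the classes into two groups writes this set as $Q_1+Q_2$ with $|Q_1|,|Q_2|\le(p+1)^{\lceil k/2\rceil}$. By (5) and Lemma 1,

$$
|J|\le1+(p+1)\big(1+4(p+1)^{\lceil k/2\rceil}\big).
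$$

For $k=1$ the type determines $T^+$, so each type has at most one falling breakpoint. $\square$

## 3 Covers with large lifting sets

In this section we state the lower bound and derive it from two propositions.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For every sufficiently large $k$ and every $n\ge n_0(k)$, there is an instance with integer data, $u=0$, $N_2^-=\emptyset$, and a cover $C=C^+$ with $n$ elements, such that

1. the coefficients $b_i$, $i\in C$, take at most $k$ distinct values,
2. $f$ is superadditive on $[0,d]$,
3. the pairs in $J$ define distinct facets of $P$ through (4), and
4. $|J|\ge n^{ck\log\log k/\log k}$.

By the second statement, the best superadditive lower bound of $f$ on $[0,d]$ is $f$ itself. A simpler function $g$ loses almost all of these facets.

**Corollary 1.** Let $g\le f$ be piecewise linear on $I$ with $m$ pieces. At most $2m$ pairs of $J$ satisfy $\alpha(z-b_0)+\beta\le g(z)$ on $I$.

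*Proof.* Such a pair forces the graph of $g$ through the left end of the corresponding piece of the convex envelope of $f$. No three of these ends are collinear. $\square$

### 3.1 Convex systems

**Definition 2.** A *convex system* with $k$ variables consists of

- positive integers $q_1,\dots,q_k$,
- the set $D$ of integer vectors $t$ with $0\le t_j\le q_j$ that satisfy given linear equations with integer data,
- a real linear function $X(t)=\sum_j\xi_jt_j$, and
- a real function $Y(t)=\sum_j\phi_j(t_j)$ with every $\phi_j$ convex.

Its *size* is $K=\sum_jq_j$. A point of $D$ is *exposed* if it is the unique minimizer of $Y-\theta X$ over $D$ for some $\theta\in\mathbb R$.

**Proposition 2.** Suppose that a convex system with $k-1$ variables and size $K$ has $E\ge2$ exposed points. For every $n\ge2K+1$ there is an instance as in Theorem 2 that satisfies statements 1–3 and has $|J|\ge E-1$.

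**Proposition 3.** Let $R$ be a sufficiently large fixed integer, and let $F$ be the least integer with $F^F\ge R$. For all sufficiently large integers $L$ there is a convex system with at most $153R$ variables, size $O(L^{72F+2})$, and $L^R$ exposed points.

*Proof of Theorem 2.* Take $R=\lfloor(k-1)/153\rfloor$ and $L=\lfloor n^{1/(73F)}\rfloor$. For large $n$ the system of Proposition 3 satisfies $2K+1\le n$. Proposition 2 then gives $|J|\ge L^R-1\ge n^{R/(74F)}$. Finally, $F=O(\log R/\log\log R)$. $\square$

### 3.2 Proof of Proposition 2

*Normalization.* We may assume $\phi_j(0)=0$. Replace the $\xi_j$ and the increments $\phi_j(m)-\phi_j(m-1)$ by nearby rationals, keeping the increments nondecreasing in $m$. Exposed points stay exposed, since this involves finitely many strict inequalities. After scaling, these numbers are integers.

The exposed points give $E$ distinct vertices of the lower convex hull of $\{(X(t),Y(t)):t\in D\}$. Subtracting a large integer multiple of $X$ from $Y$, we make all slopes of this hull negative. Because the variables are bounded, adding the equations with rapidly growing multipliers turns them into one equivalent integer equation $ht=h_0$. Let $[\sigma_0,\sigma_1]$ be the smallest interval containing $X(D)$.

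*The cover.* For each $j$ and $1\le m\le q_j$, create an element $i=(j,m)$ with

$$
b_i'=Bh_j+\xi_j,\qquad w_i'=-Bh_j+\phi_j(m)-\phi_j(m-1),
$$

where $B$ is a large integer. Add $n-1-K\ge K$ elements with $b_i'=w_i'=0$, and call the resulting set $C'$. For $\sigma\in[\sigma_0,\sigma_1]$ we have

$$
\min\{w'(O):O\subseteq C',\ |O|=K,\ b'(O)\le Bh_0+\sigma\}
=-Bh_0+\min\{Y(t):t\in D,\ X(t)\le\sigma\}. \tag{6}
$$

To see this, let $t_j$ count the elements $(j,m)$ in $O$. Every $t$ in the box occurs. For large $B$, sets with $ht>h_0$ are infeasible, and sets with $ht<h_0$ are not optimal. For given $t$, convexity shows that it is cheapest to take $m=1,\dots,t_j$.

Let $\Gamma=1+\sum_{i\in C'}(|b_i'|+|w_i'|)$ and $\lambda=(2K+2)\Gamma$. For $i\in C'$ define

$$
b_i=\lambda+b_i',\qquad w_i=\lambda+2\Gamma+w_i',\qquad v_i=w_i-b_i.
$$

Let $C=C'\cup\{*\}$, where $b_*=\lambda$ and $v_*=w(C')$, and let $d=2v_*$. Then $w(C)=d+\lambda$. All $b_i$ and $v_i$ are positive, all $w_i$ exceed $\lambda$, and $v_*>2\lambda$. There is one value of $b_i$ for each $j$, together with the value $\lambda$. This proves statement 1.

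*The lifting set.* Put

$$
z=d-K\lambda-Bh_0-\sigma,
$$

and choose $b_0,v_0$ so that $z$ ranges over $I$ as $\sigma$ ranges over $[\sigma_0,\sigma_1]$. The number $Bh_0+\sigma$ lies between two subset sums of $b'$, so its absolute value is less than $\Gamma$. In particular $I\subset(0,d)$. With $O=C\setminus T$, formula (3) becomes

$$
f(z)=\min\{(n-1-|O|)\lambda+(w(O)-d+z)^+ : b(O)\le d-z\}.
$$

Let $z\in I$. Sets with $|O|>K$ are infeasible. Every $O\subseteq C'$ with $|O|=K$ has $0<w(O)-d+z<\lambda$, and one of these sets is feasible by (6). Hence sets with $|O|<K$ are not optimal. Sets of cardinality $K$ that contain $*$ are not optimal either, since they have $w(O)-d+z>\lambda$. Therefore

$$
f(z)=\text{constant}+z+\min\{Y(t):t\in D,\ X(t)\le\sigma\}\qquad\text{on } I.
$$

The lower hull is decreasing, so the last minimum lies on or above it and agrees with it at every vertex. The convex envelope of $f$ on $I$ thus has as many pieces as the hull, and $|J|\ge E-1$.

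*Superadditivity.* For $i\in C$, let $\pi^i$ be the point with $x_i=y_i=x_0=y_0=0$ and $(x_j,y_j)=(v_j,1)$ for the other $j\in C$. It has load $d+\lambda-w_i<d$ and satisfies (2) at equality. The load of $\pi^*$ is $d/2$, so $f=0$ on $[0,d/2]$. If $0\le z_1\le z_2$ and $z_1+z_2\le d$, then $f(z_1)+f(z_2)=f(z_2)\le f(z_1+z_2)$. This proves statement 2.

*Facets.* Let $(\alpha,\beta)\in J$. The following feasible points satisfy (4) at equality.

a) There are $n$ affinely independent points with $x_0=y_0=0$, $y_i=1$ on $C$, and $\sum_{i\in C}x_i=v(C)-\lambda$. They exist because $0<\lambda<v(C)$ and all $v_i>0$.

b) There are the $n$ points $\pi^i$.

c) By the definition of $J$, there are two points with $y_0=1$ and different values of $x_0$.

The coordinates $y_i$ and $(x_0,y_0)$ show that these $2n+2$ points are affinely independent. The origin is feasible and has slack $(n-1)\lambda>0$. Thus $P$ is full-dimensional and (4) defines a facet. Different pairs give different facets, since each $x_i$ with $i\in C$ always has coefficient one. $\square$

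## 4 Convex systems with many exposed points

In this section we prove Proposition 3. No cover appears here, and the notation is independent of Section 2. We let $X$ be a number with $R$ digits and approximate $X^2$ by a sum of convex functions of small integers.

### 4.1 Negligible functions

We fix $R$ and $F\ge4$ and let $L\to\infty$. Constants in $O(\cdot)$ may depend on $R$. Let $M_\ell=12F^\ell$, and let $h$ be the largest $\ell$ with $M_\ell\le R$. For large $R$ we have $1\le h\le F$. By the intermediate value theorem there is $\vartheta\in[\frac1{4L},\frac1{2L}]$ with

$$
4L\vartheta=1+\sum_{\ell=1}^h\vartheta^{M_\ell}. \tag{7}
$$

This choice gives, for every $\ell$, a polynomial of degree at most $M_\ell/F$ with coefficients $O(L)$ whose value at $\vartheta$ is close to $\vartheta^{M_\ell}$.

Let the digits $a_0,\dots,a_{R-1}$ range over $\{0,\dots,L-1\}$, put $a_m=0$ for $m\ge R$, and define $X(a)=\sum_ma_m\vartheta^m$. Note that

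$$
\sum_{m'>m}(L-1)\vartheta^{m'}<\vartheta^m/2. \tag{8}
$$

All estimates below are uniform in $a$.

**Definition 3.**

- A *form* is a linear function of $a$ with integer coefficients.
- A *term* is a function $\phi(u(a))$, where $\phi$ is convex and $u$ is a form with $u=O(L^{72F+2})$.
- A function of $a$ is *negligible* if it is a sum of $O(1)$ functions, each of which, for some $m$, depends only on $a_0,\dots,a_m$ and is $O(\vartheta^{2m+1})$. We write $G\sim G'$ if $G-G'$ is negligible.

**Lemma 2.** There is a sum $Y$ of at most $152R$ terms with $Y\sim X^2$.

*Proof of Proposition 3.* Take the $R$ digits as variables. For each term $\phi(u)$ add one variable, with the equation $t=u(a)-\min u$. This is a convex system of the required size, and its points correspond to the digit vectors.

Let $a'\ne a$ differ from $a$ first at index $m$. By (8), $|X(a')-X(a)|\ge\vartheta^m/2$. The summands of $Y-X^2$ that depend only on earlier digits agree at $a$ and $a'$. The others are $O(\vartheta^{2m+1})$. For $\theta=2X(a)$ and large $L$ we obtain

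$$
(Y-\theta X)(a')-(Y-\theta X)(a)=\big(X(a')-X(a)\big)^2+O(\vartheta^{2m+1})>0.
$$

Hence all $L^R$ points are exposed. $\square$

### 4.2 Several products in one term

Define

$$
\kappa_m=\vartheta^{2m+11F},\qquad \omega_i=L^{8F-2i}\quad(0\le i<F),\qquad \psi_\omega(u)=\max_{n\in\mathbb Z}\,(nu-\omega n^2/2).
$$

For $\omega>0$ the function $\psi_\omega$ is convex, and the maximum is attained at the integer nearest to $u/\omega$.

**Lemma 3.** Let $m_0\le\dots\le m_{F-1}$. For $0\le i<F$ let $t_i=O(L)$ be a form in $a_0,\dots,a_{m_i}$, and let $s=O(L^{6F+1})$ be any form. Let $\gamma_0,\dots,\gamma_{F-1}$ be positive numbers with $\gamma_i=O(\kappa_{m_i})$ and $\gamma_{i+1}\le\gamma_i/L^2$. Then

$$
\Big(s+\sum_i\omega_it_i\Big)\sum_i\gamma_it_i
$$

differs from one term by a negligible function.

*Proof.* Let $u=s+\sum_i\omega_it_i=O(L^{8F+1})$ and $n_i=\sum_{j\le i}L^{2(i-j)}t_j$. Then $u-\omega_in_i=O(\omega_i/L)$, so

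$$
\psi_{\omega_i}(u)=n_iu-\omega_in_i^2/2.
$$

With $\gamma_F=0$, the function $\phi=\sum_i(\gamma_i-L^2\gamma_{i+1})\psi_{\omega_i}$ is convex. Since $t_i=n_i-L^2n_{i-1}$, where $n_{-1}=0$, we get

$$
\phi(u)=u\sum_i\gamma_it_i-\frac12\sum_i(\gamma_i-L^2\gamma_{i+1})\omega_in_i^2.
$$

The $i$th summand of the last sum depends only on $a_0,\dots,a_{m_i}$. It is $O(\kappa_{m_i}L^{10F})=O(\vartheta^{2m_i+F})$, and so it is negligible. $\square$

One term therefore supplies the $F$ products $\gamma_it_is$. It also supplies the products $\gamma_i\omega_jt_it_j$ with $j>i$, which need not be negligible. Step 3 below brings these into a standard shape, and Step 4 cancels them.

### 4.3 Proof of Lemma 2

A *block of level $\ell$* is an interval of $M_\ell$ indices that starts at a multiple of $M_\ell$. Let

$$
c_\ell(m)=M_\ell\big(\lfloor m/M_\ell\rfloor+3\big).
$$

This number increases with $\ell$, and $c_{h+1}(m)>R$. We assign the monomial of $X^2$ that contains $a_ma_{m'}$, $m\le m'$, to *part 0* if $m'<c_1(m)$. We assign it to *part $\ell$*, $1\le\ell\le h$, if $c_\ell(m)\le m'<c_{\ell+1}(m)$.

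**Step 1. Part 0.** Let $M=M_1$, and consider a block of level 1 that starts at $o<R$. The monomials of part 0 whose smaller index lies in this block sum to $U^2+2UV$, where

$$
U=\sum_{o\le m<o+M}a_m\vartheta^m,\qquad V=\sum_{o+M\le m<o+3M}a_m\vartheta^m.
$$

Let $\Phi(\zeta)=\max_{U'}(2U'\zeta-U'^2)$, where $U'$ ranges over the possible values of $U$. This function is convex and has Lipschitz constant $O(L\vartheta^o)$. The maximum is attained at the $U'$ nearest to $\zeta$.

By (8), distinct values of $U$ differ by at least $\vartheta^{o+M-1}$, and $V$ is less than half of this. Thus $\Phi(U+V)=U^2+2UV$.

Let $\epsilon=\vartheta^{o+6M+1}$ and $u=\sum_{o\le m<o+3M}\lfloor\vartheta^m/\epsilon\rfloor a_m$. Then $u=O(L^{6M+2})=O(L^{72F+2})$, and

$$
\Phi(\epsilon u)-\Phi(U+V)=O(L^2\vartheta^o\epsilon)=O(\vartheta^{2(o+3M-1)+1}).
$$

This difference is negligible. Part 0 therefore needs at most $R$ terms.

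**Step 2. Interpolation.** Fix $1\le\ell\le h$ and a block of level $\ell+1$ that starts at $o<R$. Let $M=M_\ell\ge12F$ and $\eta=\vartheta^M$. For $0\le i<3F$, let $\mathbf a_i\in\mathbb Z^M$ be the vector of digits $a_{o+iM+n}$, $0\le n<M$. Let $A_i(\tau)=\sum_na_{o+iM+n}\tau^n$. The monomials of part $\ell$ whose smaller index lies in our block sum to

$$
Z=2\vartheta^{2o}\sum_{i=0}^{F-1}\ \sum_{j=i+3}^{3F-1}\eta^{i+j}A_i(\vartheta)A_j(\vartheta).
$$

The polynomial $Q(\tau)=4L\tau-1-\sum_{1\le\ell'<\ell}\tau^{M_{\ell'}}$ has degree at most $M/F$. By (7),

$$
\rho:=Q(\vartheta)=\sum_{i=0}^{h-\ell}\eta^{F^i},
$$

so $\eta\le\rho\le2\eta$. As a polynomial in $\eta$, the power $\rho^j$ equals $\eta^j$ plus higher powers with integer coefficients. We invert this triangular system modulo $\eta^{6F+1}$. For $0\le j<3F$ this gives an integer polynomial $G_j$, independent of $L$, that has only monomials of degrees $j,\dots,6F$ and satisfies

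$$
G_j(\rho)=\eta^j+O(\eta^{6F+1}).
$$

Replacing $\eta^j$ by $G_j(\rho)$ in $Z$ causes an error $O(\vartheta^{2(o+3FM)}\eta L^2)$. The error involves only digits with index below $o+3FM$, so it is negligible.

We split the sum over $j$ by residues modulo 5. For $r\in\{0,\dots,4\}$ and $0\le i<F$, let $j(i,r)$ be the least $j\ge i+3$ with $j\equiv r\pmod 5$. Define the polynomials

$$
H^r=\sum_{\substack{0\le j<3F\\ j\equiv r}}A_j\,G_j(Q),\qquad
H_i^r=\sum_{\substack{j(i,r)\le j<3F\\ j\equiv r}}A_j\,G_j(Q).
$$

Then $A_iH_i^r/Q^{j(i,r)}$ is a polynomial of degree less than $8M$.

Let $\Lambda_\nu$ be the value at $\vartheta$ of the $\nu$th Lagrange basis polynomial for the nodes $1,\dots,8M$. We have $\Lambda_\nu\ne0$, $\Lambda_\nu=O(1)$, and $1\le Q(\nu)=O(L)$. Interpolation gives

$$
Z\sim2\vartheta^{2o}\sum_{r,i}\eta^iA_i(\vartheta)H_i^r(\vartheta)
=\sum_{r,\nu,i}\gamma_i^{r\nu}A_i(\nu)\operatorname{sgn}(\Lambda_\nu)H_i^r(\nu), \tag{9}
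$$

where

$$
\gamma_i^{r\nu}=2\vartheta^{2o}|\Lambda_\nu|\,\eta^i\big(\rho/Q(\nu)\big)^{j(i,r)}.
$$

Since $j(i,r)$ is at least $i+3$ and nondecreasing in $i$,

$$
\gamma_i^{r\nu}=O(\vartheta^{2o}\eta^{2i+3}),\qquad \gamma_{i+1}^{r\nu}\le\eta\,\gamma_i^{r\nu}. \tag{10}
$$

Next we replace $H_i^r$ by $H^r$ in (9). Let $i'=\max(i,\,j(i,r)-5)$. The change in the summand $(r,\nu,i)$ depends only on $\mathbf a_0,\dots,\mathbf a_{i'}$. From $i+3\le j(i,r)\le i+7$ we get $i+j(i,r)\ge2i'+3$. The change is therefore

$$
O\big(\vartheta^{2(o+(i'+1)M)}\,\eta L^{6F+2}\big),
$$

which is negligible because $M\ge12F$.

Let $s_{r\nu}=\operatorname{sgn}(\Lambda_\nu)H^r(\nu)$. This is a form, and it is $O(L^{6F+1})$. With $\mathbf v_\nu=(1,\nu,\dots,\nu^{M-1})$ we have shown

$$
Z\sim\sum_{r,\nu}s_{r\nu}\sum_{i<F}\gamma_i^{r\nu}\,\mathbf v_\nu\cdot\mathbf a_i. \tag{11}
$$

**Step 3. Terms for one block.** Keep the block of Step 2, and let

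$$
\mathbf z=\sum_{i<F}\omega_i\mathbf a_i,\qquad \delta_i=\kappa_{o+(i+1)M}=\vartheta^{2o+11F}\eta^{2i+2}.
$$

By (10) and $M\ge12F$, we have $\gamma_i^{r\nu}/\delta_i\to0$.

For a small rational $\varepsilon>0$, the matrix $\mathrm{Id}-\varepsilon\sum_\nu\mathbf v_\nu\mathbf v_\nu^{\mathsf T}$ is positive definite. Its rational $LDL^{\mathsf T}$ factorization gives integer vectors $\mathbf v_n'$ and numbers $\varepsilon_n>0$, $0\le n<M$, all independent of $L$, with

$$
\varepsilon\sum_\nu\mathbf v_\nu\mathbf v_\nu^{\mathsf T}+\sum_n\varepsilon_n\mathbf v_n'(\mathbf v_n')^{\mathsf T}=\mathrm{Id}. \tag{12}
$$

Consider the following $40M+8M+M+M=50M$ functions.

a) For each $r$ and $\nu$:
$$(s_{r\nu}+\mathbf v_\nu\cdot\mathbf z)\sum_{i<F}\gamma_i^{r\nu}\,\mathbf v_\nu\cdot\mathbf a_i .$$

b) For each $\nu$:
$$(\mathbf v_\nu\cdot\mathbf z)\sum_{i<F}\Big(\varepsilon\delta_i-\sum_r\gamma_i^{r\nu}\Big)\mathbf v_\nu\cdot\mathbf a_i .$$

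c) For each $n$:
$$(\mathbf v_n'\cdot\mathbf z)\sum_{i<F}\varepsilon_n\delta_i\,\mathbf v_n'\cdot\mathbf a_i .$$

d) For each $n$:
$$z_n\sum_{i<F}(\kappa_{o+iM+n}-\delta_i)\,a_{o+iM+n}.$$

Lemma 3 applies to each of them. We take $m_i=o+(i+1)M-1$ in a)–c) and $m_i=o+iM+n$ in d). In a), the conditions on the coefficients follow from (10). In b)–d), the coefficients are asymptotic to $\varepsilon\delta_i$, $\varepsilon_n\delta_i$ and $\kappa_{m_i}$, respectively. They are thus positive and $O(\kappa_{m_i})$, and consecutive ones have ratio $O(\eta^2)$.

By (11) and (12), the functions a)–c) sum to $Z+\sum_i\delta_i\,\mathbf a_i\cdot\mathbf z$, up to a negligible function. Adding d), we obtain $50M$ terms whose sum is

$$
\sim\ Z+\sum_{i<F}\sum_{n<M}\kappa_{o+iM+n}\,a_{o+iM+n}\,z_n. \tag{13}
$$

**Step 4. Cancellation.** Add the terms of Step 1 and the terms (13) for all blocks and all $\ell$. The result is

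$$
\sim\ X^2+\sum_{m<R}\kappa_ma_ms_m.
$$

Here $s_m$ is a sum of $h$ forms $z_n$, one for each $\ell$, so $s_m=O(L^{8F+1})$. The coefficient $\kappa_m$ is the same for all $\ell$, and one term per digit can therefore cancel all $h$ contributions.

Let $\omega=L^{8F+2}$. The integer nearest to $(\omega a_m-s_m)/\omega$ is $a_m$, so

$$
\kappa_m\psi_\omega(\omega a_m-s_m)=-\kappa_ma_ms_m+\kappa_m\omega a_m^2/2\ \sim\ -\kappa_ma_ms_m.
$$

Adding these $R$ terms gives a function $Y\sim X^2$.

It remains to count. Step 3 uses at most

$$
\sum_{\ell=1}^h50M_\ell\left\lceil\frac{R}{M_{\ell+1}}\right\rceil\le\frac{50Rh}{F}+50\sum_{\ell=1}^hM_\ell\le150R
$$

terms, since $h\le F$ and $M_h\le R$. Steps 1 and 4 use at most $2R$ more. $\square$

## 5 Conclusion

With compatible orders, exact lifting of one pair offers linearly many extreme choices. With $k$ classes the number is still polynomial, but the degree is at least of order $k\log\log k/\log k$. This holds already for ordinary variable upper bounds with $k$ distinct setup times and a lifting function that is superadditive on $[0,d]$. Any extension of the results of Shebalov and Klabjan (2006) that lists all exactly lifted facets must have lists of this length.

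We have not determined the degree exactly. Our two bounds on it differ by a factor $O(\log k/\log\log k)$. The constants in the lower bound are large, so it says nothing for small $k$. It also counts facets only, and does not measure how much the LP bound suffers when most of them are omitted.
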